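\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[authoryear,round]{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{algorithm,algpseudocode}
\usepackage{tcolorbox}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\cA}{\mathcal{A}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\Init}{\textsc{Init}}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\polylog}{polylog}
\DeclareMathOperator{\hgt}{ht}
\DeclareMathOperator{\code}{code}

\title{Distillation under Equivariance Is Easy with One Bit per Vertex and Intractable with Two}
\author{Claude}
\date{Autonomous unpublished manuscript}

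\begin{document}
\maketitle

\begin{abstract}
A trained network that executes a simple graph algorithm ought to be replaceable by that algorithm. \citet{lw} study this replacement as PAC-distillation into a graph neural network with decision-tree updates, under a linear representation hypothesis (LRH). Their running time is exponential in the number $n$ of vertices, and they ask whether parameter sharing and equivariance can remove this dependence. We show that the answer depends on the width of the hidden state. With two bits per vertex it is no. Assuming one-way functions, we construct ReLU networks of size $M$ that agree on every graph with an equivariant, weight-tied algorithm of size $M^{0.01}$ and linearly represent every step of its execution. Given their weights, no polynomial-time procedure finds a model of size $M^{0.99}$, of any architecture, with accuracy $51\%$. Under an exponential hardness assumption the task takes time $2^{n/\polylog n}$, even for $l=\polylog n$ rounds. With one bit per vertex the answer is yes for maximum degree $\Delta\le\sqrt{n/(4l)}$: polynomial time and $O(\Delta^2)$ chosen queries suffice, without any LRH.
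\end{abstract}

\section{Introduction}

Distillation replaces a large trained model by a small one that makes the same predictions \citep{hinton}. When the task is solved by a local graph algorithm, the natural small model is a graph neural network (GNN), whose layers already supply the loop of the algorithm \citep{gilmer,xu}. What remains is to extract the update rule. \citet{boix} showed that decision trees can be extracted efficiently from networks that represent their intermediate computations linearly. \citet{lw} brought this approach to graph algorithms, with a running time exponential in the number of vertices.

Their model lets every vertex use its own rule. A standard GNN is much more constrained: it has one rule, which sees neither identifiers nor an ordering of the neighbors. Le and Weber pose it as an open direction to obtain a better dependence on $n$ from these constraints. In this work, we determine the width at which the constraints stop helping. They make distillation tractable for one-bit states. For two-bit states, even a slight compression of the source is intractable.

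\subsection{Contribution of this paper}

We take the ground truth to be an \emph{equivariant local-iteration algorithm} (Algorithm~\ref{alg:local}). Each vertex stores $w$ bits, and a single rule $g$ is used at all vertices and in all rounds.

\begin{algorithm}[t]
\caption{Equivariant local-iteration algorithm $\cA^l[g]$ with $w$-bit states}
\label{alg:local}
\textbf{Input} $\Init\in\{0,1\}^n$ and a graph $G$ on $[n]$
\begin{algorithmic}
\State $h_{v,0}\gets(\Init(v),0,\dots,0)\in\{0,1\}^w$ for all $v$
\For{$t=1$ to $l$}
 \State $h_{v,t}\gets g\big(h_{v,t-1},\{\!\{h_{u,t-1}:u\in\mathcal N(v)\}\!\}\big)$ for all $v$
\EndFor
\State \textbf{return} the first bit of $h_{n,l}$
\end{algorithmic}
\end{algorithm}

\begin{tcolorbox}
A network agrees with an equivariant local-iteration algorithm on every input. Can we efficiently recover that algorithm, or at least some much smaller model?
\end{tcolorbox}

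Our results are the following.
\begin{enumerate}
\item We compile any circuit with a secret key into a two-bit rule that protects the key on \emph{all} graphs (Lemma~\ref{lem:compiler}). However the graph is wired, the output reveals at most one value of the circuit.
\item We deduce that two-bit distillation is cryptographically hard (Theorem~\ref{thm:hard}). The distiller may read the weights and use any student architecture. The source linearly represents every hidden state and every tree path taken during the execution.
\item We show that two bits are necessary for this. One-bit rules can be distilled in polynomial time from output queries alone, provided the graphs are large relative to their degree (Theorem~\ref{thm:easy}). For exact recovery the separation is unconditional: $\Theta(\Delta^2)$ queries for one bit, and $2^{\Omega(\Delta/\log\Delta)}$ for two (Corollary~\ref{cor:queries}).
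\end{enumerate}

\subsection{Related works}

\textbf{Distillation.} We use the framework of \citet{boix} and the problem of \citet{lw}, who conjecture an exponential lower bound for their general model and suggest equivariance as a way around it. \citet{ghazi} study defenses against distillation by a server that hides its model and perturbs its answers. Our sources are exact and fully disclosed.

\textbf{Learning local and symmetric models.} \citet{kiani} prove statistical-query lower bounds for GNNs of growing width, and NP-hardness of fitting them to a dataset. \citet{qiu} prove hardness of learning threshold dynamical systems from observations. These learners cannot choose their inputs or inspect a source. \citet{fisman} show that broadcast protocols with a growing number of states are not polynomially predictable. On the positive side, \citet{fetrat} train GNNs to execute algorithms from supervision of individual instructions. \citet{elser} gives a heuristic for recovering a cellular automaton from a multi-step iterate, a lattice relative of the problem in Theorem~\ref{thm:easy}. We know of no earlier hardness result, with chosen queries or with access to weights, for equivariant message passing with a constant number of states.

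\textbf{Cryptographic techniques.} The last step of our lower bound is classical: the table of a pseudorandom function \citep{ggm} has a short description that cannot be found efficiently \citep{rr,kc}. The idea of making malformed queries useless comes from \citet{ak}, and that of circuits that erase themselves when tampered with from \citet{ipsw}. Encoding multisets by power sums is standard \citep{zaheer}. What is new here is to obtain such protection from four states, without identifiers or a round counter, against an adversary who chooses the whole graph.

\section{Preliminaries}

For $1\le\Delta<n$, let $\cX_{n,\Delta}$ be the set of pairs $(\Init,G)$ in which $G$ is a simple graph on $[n]$ of maximum degree at most $\Delta$. Taking $\Delta=n-1$ allows all graphs. A source is a network $\nu:\cX_{n,\Delta}\to\{0,1\}$ with a latent representation $\varphi:\cX_{n,\Delta}\to\mathbb R^m$. We put $B=\max_I\|\varphi(I)\|$. The size of a tree is its number of nodes, and the size of any other model is its description length in bits.

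\paragraph{PAC-distillation} A distiller receives $\nu$ and independent samples from a distribution $\cD$. It $(\epsilon,\delta)$-distills if, with probability at least $1-\delta$, it returns a student $f$ with $\Pr_{I\sim\cD}[f(I)\ne\nu(I)]\le\epsilon$ \citep{boix}.

\paragraph{LRH} The source \emph{$\tau$-represents} a function $f$ if there is a vector $\theta$ with $\|\theta\|\le\tau$ such that $\langle\theta,\varphi(I)\rangle=f(I)$ for every $I\in\cX_{n,\Delta}$.

\paragraph{Pseudorandom generators} A generator is a polynomial-time map $\Gamma:\{0,1\}^\lambda\to\{0,1\}^{2\lambda}$. It is \emph{$S(\lambda)$-secure} if, for all large $\lambda$, no circuit of size $S$ distinguishes its output on a uniform seed from a uniform string with advantage $1/S$. One-way functions are understood to be secure against polynomial-size circuits. If they exist, then some generator is $S$-secure for every polynomial $S$ \citep{hill}.

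\section{Equivariant distillation framework}

\begin{definition}[Rules and their trees]
A \emph{$w$-bit rule} maps a state in $\{0,1\}^w$ and a multiset of at most $\Delta$ states to a state. A \emph{decision tree for the rule} has leaves labeled by states. It queries bits of the vertex's own state, of its degree, and of the number of its neighbors in each state. Two rules are \emph{equivalent} if their $l$-round algorithms agree on graphs of every size with maximum degree at most $\Delta$.
\end{definition}

\begin{definition}[Full alignment]\label{def:align}
A source is \emph{fully $\tau$-aligned} with a tree $T$ if it $\tau$-represents all of the following functions.
\begin{enumerate}[label=(F\arabic*)]
\item \emph{Iterated paths.} For each root-prefix path $b$ of $T$ and each pair of states $c,c'$, the function $\cA^l[g]$, where $g$ returns $c$ if the conjunction $b$ holds and $c'$ otherwise.
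\item \emph{Execution features.} For each vertex $v$, round $t\in[l]$ and set $\Lambda$ of leaves of $T$, the indicator that $v$ reaches a leaf in $\Lambda$ in round $t$ of $\cA^l[T]$.
\end{enumerate}
\end{definition}

\subsection{Concept class, source class and target class}

The concept class $\mathcal C_w$ consists of the functions $\cA^l[g]$ for $w$-bit rules $g$. A source must agree with a member of $\mathcal C_w$ on all of $\cX_{n,\Delta}$. In the upper bound, the target class is $\mathcal C_1$. In the lower bound, it may be any fixed class of models that can be evaluated in polynomial time from their descriptions, such as circuits or finite-precision networks.

\textbf{On the rule.} A vertex sees its own state, as in the message-passing networks of \citet{gilmer}. Every one-bit rule has a tree of size $O(\Delta^2)$, and every two-bit rule has one of size $O(\Delta^4)$. Both classes therefore have polynomial sample complexity. If $\mathsf P=\mathsf{NP}$, both can be distilled in polynomial time by finding a rule consistent with a sample. A lower bound on time thus needs a complexity assumption.

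\textbf{On the features.} Condition (F1) is the local-iteration alignment of \citet{lw}, extended to several states. Condition (F2) makes the hypothesis much stronger. It covers each bit of each hidden state $h_{v,t}$ with $t\ge1$. It also covers the event that a given vertex follows a given root-prefix path in a given round.

\section{Limits of efficient distillation}

\subsection{Two-bit rules can protect a key}

A \emph{keyed circuit} $C$ is a directed acyclic graph on $[J]$ without parallel wires, with in-degrees and out-degrees at most two. Its nodes of in-degree zero are the inputs $1,\dots,k$, where $k\ge1$, and one node for each bit of a key $z$. Every other node is a gate and computes the NOR of its predecessors. Node $J$ is a gate, and its value is the output $C(z,x)$. Any fan-in-two circuit can be put in this form at the cost of a constant factor in the number of nodes and a logarithmic factor in depth.

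\begin{lemma}\label{lem:compiler}
Let $C$ be a keyed circuit with $J$ nodes, $k$ inputs and depth $R$, and put $N=2^k$. There is an $l=O(kR+\log J)$ such that the following hold whenever $n\ge4J+6l+1$ and $3J+6l+1\le\Delta<n$.
\begin{enumerate}[label=(\alph*)]
\item For each key $z$ there is a two-bit tree $T_z$ of size $s=O(\Delta^3)$ and depth $O(\log\Delta)$. Only its leaf labels depend on $z$.
\item For each $x\in\{0,1\}^k$ one can construct in time $\poly(n)$ an input $I_x$ with $\cA^l[T_z](I_x)=C(z,x)$ for all $z$.
\item From $C$ and any table $y\in\{0,1\}^N$ one can construct a ReLU network $\nu_y$ in time $N\poly(n)$. If $y$ is the table of $C(z,\cdot)$, then $\nu_y=\cA^l[T_z]$ on all of $\cX_{n,\Delta}$. In that case $\nu_y$ is also fully $\sqrt{sN}$-aligned with $T_z$, and $B^2\le nl+16s$.
\end{enumerate}
\end{lemma}

The essential point of (c) is that the network is built without the key. The proof is in Appendix~\ref{app:compiler}, and we outline it here. The degree of a vertex tells it which node of $C$ to play. The difficulty is that an arbitrary graph can connect these vertices in any pattern, for instance by wiring a key bit to the output. Three checks prevent this.

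\textbf{Clock.} A vertex cannot store the time, so it reads the time from the number of its neighbors that are still asleep. Six should wake in each round. Every waking vertex is visible for at least one round, which lets its neighbors detect a clock that stalls or jumps.

\textbf{Roll call.} With a reliable clock, vertices broadcast codes for their roles. The coordinatewise sums of these codes determine the roles of a vertex's neighbors. A vertex with the wrong neighbors dies.

\textbf{Input check.} Anonymous vertices cannot distinguish a graph from its covers \citep{angluin}, so one input node may have many copies with different values. A flooding step forces all copies that feed a surviving gate to agree. The key is used only after this step.

\subsection{Hardness under full alignment}

\begin{theorem}\label{thm:hard}
Assume that one-way functions exist, and fix $\eta\in(0,1/2)$. For an infinite sequence of $n$, there are a number of rounds $l\le n$, an efficiently samplable distribution $\cD$ on $\cX_{n,n-1}$, and an efficiently samplable random ReLU source $\nu$ of size $M=\poly(n)$ with the following properties.
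\begin{enumerate}[label=(\roman*)]
\item On every input, $\nu$ equals $\cA^l[T]$ for a two-bit tree $T$ of size $O(n^3)$ and depth $O(\log n)$, which can be described in $M^\eta$ bits. The source is fully $\tau$-aligned with $T$, and $m,\tau,B\le\poly(n)$.
\item Every polynomial-time algorithm, given the weights of $\nu$ and samples from $\cD$, has probability less than $1/10$ for large $n$ of returning a student of size at most $M^{1-\eta}$ and error at most $0.49$.
\end{enumerate}
If some generator of depth $\polylog\lambda$ is $2^{\lambda^{\Omega(1)}}$-secure, one can take $l=\polylog n$, and (ii) holds for running time $2^{n^{\Omega(1)}}$. If the generator also has $\lambda\polylog\lambda$ gates and is $2^{\Omega(\lambda)}$-secure, then (ii) holds for running time $2^{n/\polylog n}$.
\end{theorem}

The proof is in Appendix~\ref{app:hard}. For generators of the last kind, see \citet{applebaum}.

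\textbf{Comparison with \citet{lw}.} For trees of size $s$ and depth $r$, they state a running time polynomial in $s^n$ and $2^{nrl}$. When $s=\poly(n)$ and $r,l=\polylog n$, this is $2^{n\polylog n}$. Under the last assumption above, a guarantee for equivariant two-bit rules cannot lower this exponent by more than a polylogarithmic factor. Enlarging the student, asking only for weak accuracy, and adding (F2) do not help. The same reduction gives a conditional form of their conjectured lower bound in their original model (Remark~\ref{rem:ids}).

\subsection{Efficient distillation with one bit}

\begin{theorem}\label{thm:easy}
Let $n\ge4l\Delta^2$, and suppose that $\nu=\cA^l[g]$ on $\cX_{n,\Delta}$ for a one-bit rule $g$. A deterministic algorithm evaluates $\nu$ at $O(\Delta^2)$ inputs and, in time $\poly(n)$, lists $O(\Delta)$ one-bit rules, one of which is equivalent to $g$. Consequently, for every $\cD$, the source can be $(\epsilon,\delta)$-distilled into $\mathcal C_1$ in time $\poly(n,1/\epsilon,\log(1/\delta))$ from $O(\epsilon^{-1}\log(2\Delta/\delta))$ samples. Each evaluation of $\nu$ counts as one step.
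\end{theorem}

The algorithm queries graphs made of two classes of interchangeable vertices, on which the dynamics has only four configurations. Whether the two classes end in the same state compares two entries of the rule, regardless of $l$. These comparisons, and a few longer tests when $l$ is even, determine the rule up to a few global guesses. Appendix~\ref{app:easy} gives the details.

The condition on $n$ is not the cause of the difference between the two theorems. The superpolynomial and $2^{n^{\Omega(1)}}$ bounds of Theorem~\ref{thm:hard} also hold on $\cX_{n,\Delta}$ with $n=4l\Delta^2$. Moreover, for algorithms that only evaluate the source, the difference needs no assumption.

\begin{corollary}\label{cor:queries}
Let $n\ge4l\Delta^2$. Consider deterministic algorithms that query $\cA^l[g]$ and list $\poly(\Delta)$ rules, one of them equivalent to $g$. For one-bit rules the query complexity is $\Theta(\Delta^2)$ for every $l$. For two-bit rules it is $2^{\Omega(\Delta/\log\Delta)}$ for some $l\le\Delta$, even if the algorithm is randomized and need only succeed with probability $1/2$.
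\end{corollary}

\section{Conclusion and discussion}

For one-bit rules on graphs of moderate degree, equivariance makes distillation efficient and the LRH unnecessary. For two-bit rules, equivariance and linear access to the entire execution together do not allow even a modest compression. A positive theory for wider GNNs therefore has to restrict something else.

The construction suggests what to restrict. It uses exact neighbor counts, growing degree, a growing number of rounds and a specially chosen input distribution. Its readouts for (F1) have norm one, but our bound for (F2) is roughly the square root of the size of the source. We do not know whether hardness persists when the latter norms are $M^{o(1)}$. Two boundary cases also remain open: rules with exactly three states, and one-bit rules whose source is correct only for some $n<4l\Delta^2$.

\appendix

\section{Proof of Lemma~\ref{lem:compiler}}\label{app:compiler}

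\subsection{Notations and definitions}

\begin{itemize}
\item \textbf{The circuit.} Let $H$ be the undirected graph underlying $C$, and let $e_j\le4$ be the degree of $j$ in $H$. Write $C_j(z,x)$ for the value of node $j$, and $\hgt(j)\le R$ for the length of the longest directed path ending at $j$. Note that $J\ge2$ and $R\ge1$.
\item \textbf{Codes.} Let $L=\lceil\log_2(J+1)\rceil$ and $K=10L$. The string $\code(j)\in\{0,1\}^K$ concatenates the binary expansions of $j,j^2,j^3,j^4$, of lengths $L,2L,3L,4L$.
\item \textbf{Time.} Put $t_*=2+2K+k(2R+2)$ and $l=t_*+R+2$. The states at time $t$ are the $h_{v,t}$.
\item \textbf{States.} A vertex is \emph{asleep} in state $(1,0)$, \emph{dead} in state $(0,0)$, and \emph{awake with bit $c$} in state $(c,1)$. Its \emph{status} is which of these three it is. No vertex is awake at time $0$.
\item \textbf{Counts.} For a given vertex, $\sigma$ counts its sleeping neighbors, $a$ its awake neighbors, and $o$ its neighbors that are awake with bit $1$.
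\item \textbf{Roles.} A vertex of degree $J+6l+2j+\beta$, with $j\in[J]$ and $\beta\in\{0,1\}$, is a \emph{worker} with \emph{role} $j$ and \emph{flag} $\beta$. Every other vertex is a \emph{helper}.
\end{itemize}

\subsection{The rule}

\begin{itemize}
\item A dead vertex stays dead.
\item A sleeping helper wakes with bit $0$ if $\sigma\in\{1,J+1\}$, and otherwise stays asleep. An awake helper dies.
\item A sleeping worker of role $j$ wakes with bit $1$ if $\sigma\ge6l+e_j$, and otherwise stays asleep.
\item An awake worker of role $j$ \emph{passes the guard} if
\[
a=e_j+6\qquad\text{and}\qquad\sigma=6(l-i)\ \text{ for some } i\in[l-1].
\]
In that case it \emph{selects} and executes instruction $i$ of the program below. Otherwise it dies.
\end{itemize}

In the program, $c$ is the worker's current bit. A worker dies if a requirement fails, and otherwise stays awake with the bit it writes. The instructions are numbered consecutively.
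\begin{enumerate}[label=(\Roman*)]
\item \textbf{Start} (one instruction). Require $c=1$ and write $0$.
\item \textbf{Roll call} (two instructions for each $p\in[K]$). First write $\code(j)_p$. Then require $o=\sum_{i\in\mathcal N_H(j)}\code(i)_p$ and write $0$.
\item \textbf{Input check} (a block of $2R+2$ instructions for each $i\in[k]$). First write $\beta$ if $j=i$, and $0$ otherwise. In each of the next $2R$ \emph{flooding steps}, write $c\vee[o>0]$. In the last instruction, a worker of role $i$ requires $c=\beta$, and every worker writes $0$.
\item \textbf{Evaluation} (instructions $t_*+p$ for $0\le p\le R$). If $p\ne\hgt(j)$, write $c$. If $p=\hgt(j)$, write $\beta$ when $j$ is an input, the corresponding bit of $z$ when $j$ is a key node, and $[o=0]$ when $j$ is a gate.
\item \textbf{Erasure} (instruction $l-1$). Write $c$ if $j=J$, and $0$ otherwise.
\end{enumerate}

\paragraph{Proof of (a)} The tree $T_z$ first reads the vertex's state, its degree, $\sigma$ and its number of dead neighbors. These determine $a$, and reading them takes $O(\Delta^3)$ nodes. The tree then reads $o$ only if the vertex is an awake worker that passes the guard and the selected instruction uses $o$ for its role. There are at most $4Jl=O(\Delta^2)$ such cases, each needing $O(\Delta)$ further nodes. Leaves with inconsistent counts are labeled dead. The depth is $O(\log\Delta)$, and $z$ enters only through the leaf labels.

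\subsection{Executions on arbitrary graphs}

Fix any graph, any $\Init$ and any key. No vertex ever returns to sleep, so the count $\sigma$ of every vertex is nonincreasing. Hence a worker wakes at time $1$ or never. A vertex that stops sleeping is awake for at least one time step. A helper is awake for at most one time step, and its bit is then $0$.

For a worker $v$, let $W_t(v)$ be the set of adjacent workers that are awake at time $t$, and put $W(v)=W_2(v)$.

\begin{lemma}[Clock]\label{lem:clock}
Suppose that a worker $v$ of role $j$ is awake at time $t\in[l-1]$ and passes the guard on the states at time $t$. Then $v$ selects instruction $t$, except that for $t=2$ it may select instruction $1$ and die. Outside this exception, if $t\ge2$, then $W_t(v)=W(v)$ and $|W(v)|=e_j$.
\end{lemma}

\begin{proof}
Let $\sigma_t$ and $a_t$ be the counts of $v$ at time $t$. The observations above give
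\[
a_1=\sigma_0-\sigma_1,\qquad a_t=|W_t(v)|+\sigma_{t-1}-\sigma_t\quad\text{and}\quad W_t(v)\subseteq W_{t-1}(v)\quad(t\ge2).
\]
Let $t=1$. Since $v$ woke, $\sigma_0\ge6l+e_j$. The guard gives $a_1=e_j+6$, so $\sigma_1\ge6(l-1)$. Only instruction $1$ can be selected.

Let $t\ge2$. The worker survived all earlier rounds, so by induction it selected instruction $t-1$ at time $t-1$. The drop $\sigma_{t-1}-\sigma_t$ is a nonnegative multiple of $6$ and is at most $a_t\le10$. It is therefore $0$ or $6$.

If $t=2$ and the drop is $0$, then $v$ repeats instruction $1$ with bit $0$ and dies. If $t=2$ and the drop is $6$, then $v$ selects instruction $2$, and $|W_2(v)|=a_2-6=e_j$. If $t\ge3$, then $|W_t(v)|\le e_j$, so $a_t=e_j+6$ forces the drop to be $6$. Thus $v$ selects instruction $t$ and $|W_t(v)|=e_j$, which gives $W_t(v)=W(v)$.
\end{proof}

In particular, a worker that is awake at time $t$ has executed exactly the instructions $1,\dots,t-1$, in order.

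\begin{lemma}[Roll call]\label{lem:roll}
If a worker $v$ of role $j$ is awake at time $t_*$, then taking roles is a bijection from $W(v)$ to $\mathcal N_H(j)$.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:clock}, when $v$ checks position $p$, its awake worker neighbors are exactly $W(v)$, and each shows bit $p$ of its own code. Helpers contribute nothing to $o$. Weighting the $K$ successful checks by powers of two gives
\[
\sum_{u\in W(v)}\operatorname{role}(u)^q=\sum_{i\in\mathcal N_H(j)}i^q\qquad(q=1,2,3,4).
\]
Both multisets have $e_j\le4$ elements. By Newton's identities they are equal.
\end{proof}

\begin{lemma}[Independence of the key]\label{lem:public}
The states at times $t\le t_*$, and the statuses at all times $t\le l$, do not depend on $z$.
\end{lemma}

\begin{proof}
The key appears only in instruction $t_*$. By Lemma~\ref{lem:clock}, this instruction is selected only on the states at time $t_*$, which proves the first claim. At any time $t\ge t_*>2$, a worker that passes the guard selects instruction $t$, which has no requirement. Its survival is therefore decided by the guard. The guard and all other changes of status depend only on degrees and statuses. The second claim follows by induction on $t$.
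\end{proof}

For every vertex $v$ define $x(v)\in\{0,1\}^k$ as follows: $x(v)_i=1$ if and only if $v$ is awake with bit $1$ just after the round scheduled for the $R$th flooding step of block $i$. By Lemma~\ref{lem:public}, $x(v)$ does not depend on $z$.

\begin{lemma}[Evaluation]\label{lem:eval}
Let $v$ be a worker of role $j$ that is awake at time $t$, where $t_*\le t\le l-1$. Its bit is $0$ if $t\le t_*+\hgt(j)$, and $C_j(z,x(v))$ otherwise. If $j$ is a gate and $v$ selects instruction $t_*+\hgt(j)$, then the count it reads is $o=\sum_{i\to j}C_i(z,x(v))$.
\end{lemma}

\begin{proof}
All awake workers have bit $0$ at time $t_*$. During evaluation, a worker of role $j$ can change its bit only at instruction $t_*+\hgt(j)$. Call the worker \emph{finished} if it executes that instruction, and call the bit it then writes its \emph{value}.

Consider a finished worker $u$ whose role $i$ is a gate. By Lemma~\ref{lem:clock}, all of $W(u)$ is awake at time $t_*+\hgt(i)$. By Lemma~\ref{lem:roll}, $W(u)$ has one member for each predecessor of $i$ and one for each successor. The members of the first kind have smaller height and are already finished. Call them the \emph{children} of $u$. The members of the second kind have larger height and still hold $0$. So the count read by $u$ is the sum of its children's values, and its own value is their NOR.

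Now let $v$ be finished, and let $u$ be a descendant of $v$, possibly $v$ itself, whose role is an input $i\in[k]$. They are joined by a path of length at most $R$ whose vertices are workers awake at time $t_*$. During flooding, a $1$ on this path persists and advances one edge per step in both directions. If $u$ has flag $1$, then $v$ holds $1$ after $R$ steps of block $i$, so $x(v)_i=1$. Conversely, if $x(v)_i=1$, then $u$ holds $1$ after $2R$ steps. Since $u$ survived the requirement that follows, its flag is $1$. Hence $u$ has value $x(v)_i$.

By induction on height, every descendant of $v$ with any role $i$ has value $C_i(z,x(v))$. Applying this to $v$ and to its children proves the lemma.
\end{proof}

After erasure, every awake worker of a role other than $J$ has bit $0$. Lemmas~\ref{lem:public} and~\ref{lem:eval} therefore give, for every input $I$,
\begin{equation}\label{eq:output}
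\cA^l[T_z](I)=
\begin{cases}
C(z,x(n))&\text{if vertex $n$ is a worker of role $J$, awake at time $l$},\\
\cA^l[T_0](I)&\text{otherwise.}
\end{cases}
\end{equation}
Here $T_0$ is the tree for the all-zero key. Both the case that applies and the string $x(n)$ can be found by running $T_0$.

\subsection{The inputs and the source}

\paragraph{Proof of (b)} Start with a copy of $H$, labeled so that node $J$ is vertex $n$. Add three paths of $2l$ vertices each, and join every path vertex to every vertex of $H$. All these vertices start asleep. Add $3J+1$ filler vertices, and isolated vertices up to a total of $n$. These start dead.

Let $\beta_j=x_j$ for $j\le k$ and $\beta_j=0$ otherwise. Join node $j$ to $J+2j+\beta_j-e_j$ fillers, a number between $0$ and $3J+1$. Node $j$ is now a worker with role $j$ and flag $\beta_j$. Path vertices have degree $J+1$ or $J+2$, so they are helpers. All degrees are at most $3J+6l+1$.

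At time $0$, node $j$ has $\sigma=6l+e_j$, so it wakes. The path endpoints have $\sigma=J+1$ and also wake. The other path vertices have $\sigma=J+2$ and do not. From then on, the two outermost sleeping vertices of each path have $\sigma=1$, and the other sleeping vertices have $\sigma=2$. So at each time $t\in[l-1]$, six path vertices are awake and $6(l-t)$ are asleep.

By induction on time, every node of $H$ passes every guard and every requirement. Indeed, the roll call sees the correct neighbors, and in block $i$ the only possible origin of a $1$ is node $i$. That $1$, if present, reaches node $J$ within $R$ steps whenever there is a directed path from $i$ to $J$. So $x(n)$ agrees with $x$ on all inputs that feed the output, and \eqref{eq:output} gives $C(z,x)$.

\paragraph{Proof of (c)} Let $\ell^z_{v,t}$ be the leaf that $v$ reaches in round $t$ under key $z$. All trees $T_z$ have the same set of leaves. We claim that, for fixed $z$ and $t$,
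\begin{equation}\label{eq:leaf}
\ell^z_{v,t}\ \text{ is a function of the pair }\ \big(\ell^0_{v,t},\,x(v)\big).
\end{equation}
If $t-1\le t_*$, the two leaves are equal by Lemma~\ref{lem:public}. Suppose $t-1>t_*$. The leaf $\ell^0_{v,t}$ records the status and degree of $v$ and its numbers of sleeping and dead neighbors. These are the same under $z$. The tree can read only two other quantities. One is the bit of an awake vertex, which is $0$ for a helper and is given by Lemma~\ref{lem:eval} for a worker. The other is $o$. By Lemma~\ref{lem:clock}, at these times $o$ is read only by a gate executing its own evaluation instruction, and Lemma~\ref{lem:eval} gives its value. This proves \eqref{eq:leaf}.

Let $\varphi$ have the following Boolean coordinates:
\begin{itemize}
\item the at most $16s$ functions in (F1), which depend only on the common shape of the trees;
\item for each $(v,t)\in[n]\times[l]$, a block holding the one-hot encoding of $(\ell^0_{v,t},x(v))$.
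\end{itemize}
This representation does not depend on $z$, and $\|\varphi\|^2\le16s+nl$. Each function in (F1) is a coordinate. By \eqref{eq:leaf}, each function in (F2) is a sum of distinct coordinates of one block. A block has at most $sN$ coordinates, so the readout has norm at most $\sqrt{sN}$.

Define a vector $\theta_y$ supported on block $(n,l)$. Its entry at $(\ell,x)$ is $y_x$ if the leaf $\ell$ records a worker of role $J$ and has an awake label in $T_0$. Otherwise the entry is the first bit of the label of $\ell$ in $T_0$. Put $\nu_y=\langle\theta_y,\varphi\rangle$. By \eqref{eq:output}, $\nu_y=\cA^l[T_z]$ whenever $y$ is the table of $C(z,\cdot)$.

A Boolean circuit of size $\poly(n)$ computes (F1), all leaves $\ell^0_{v,t}$ and all strings $x(v)$. Each one-hot coordinate is a conjunction of their bits or negated bits. The identities $p\wedge q=\mathrm{ReLU}(p+q-1)$ and $\neg p=\mathrm{ReLU}(1-p)$ turn this circuit into a ReLU network, with last layer $\theta_y$. The construction takes time $N\poly(n)$. \qed

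\section{Proof of Theorem~\ref{thm:hard}}\label{app:hard}

\paragraph{The instances} Let $\Gamma$ be a generator, with output halves $\Gamma_0$ and $\Gamma_1$. Put $k=\lceil c\log_2\lambda\rceil$ and $N=2^k$, for a constant $c$ chosen below. Following \citet{ggm}, let $C(z,x)$ be the first bit of $\Gamma_{x_k}(\cdots\Gamma_{x_1}(z)\cdots)$, where $z\in\{0,1\}^\lambda$. Apply Lemma~\ref{lem:compiler} with $n=4J+6l+1$ and $\Delta=n-1$. Let $\cD$ be the law of $I_x$ for uniform $x$. The source is $\nu_y$, where $y$ is the table of $C(z,\cdot)$ for uniform $z$. We write out all entries of $\theta_y$, so that the size $M$ of the source is at least $N$ and does not depend on $y$.

For large $\lambda$ we have $k\le\lambda$, so $\lambda\le n\le\lambda^{c_1}$ with $c_1$ independent of $c$. Hence there is a constant $c_2$, also independent of $c$, such that $M\le N\lambda^{c_2}$ and $T_z$ can be described in $\lambda^{c_2}$ bits. Choose $c\ge(c_2+1)/\eta$. Then
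\[
M^\eta\ge N^\eta\ge\lambda^{c_2+1}\qquad\text{and}\qquad M^{1-\eta}\le N/\lambda .
\]
Together with Lemma~\ref{lem:compiler}, this proves (i).

\paragraph{A distiller gives a distinguisher} Suppose that a distiller runs in time $U$ and succeeds with probability at least $1/10$ for infinitely many $\lambda$. Given any $y\in\{0,1\}^N$, build $\nu_y$ and run the distiller for $U$ steps on samples from $\cD$. Accept if it returns a student $f$ of size at most $N/\lambda$ such that $f(I_x)=y_x$ for at least $0.51N$ strings $x$.

For a table of $C(z,\cdot)$ with uniform $z$, this test accepts with probability at least $1/10$. For uniform $y$, Hoeffding's inequality and a union bound over students show that it accepts with probability at most
\[
2^{N/\lambda+1}\exp(-2\cdot0.01^2N)=o(1).
\]

The table of $C(z,\cdot)$ is produced by a binary tree of $N-1$ applications of $\Gamma$. Replace their outputs by uniform strings one at a time, in breadth-first order. The last hybrid is a uniform table. Consecutive hybrids differ in one application of $\Gamma$ to a uniform seed that is used nowhere else. So some step distinguishes $\Gamma$ from uniform with advantage $\Omega(1/N)$, by a circuit of size $\poly(U,\lambda)$.

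If $\Gamma$ is $S$-secure, this is impossible when $S$ exceeds a fixed polynomial in $U$ and $\lambda$. For polynomial $U$ this proves (ii).

\paragraph{Stronger generators} If $\Gamma$ has depth $\polylog\lambda$, then so does $C$, and $l=O(kR+\log J)=\polylog n$. Security $2^{\lambda^{\Omega(1)}}$ then forces $U\ge2^{n^{\Omega(1)}}$. If $\Gamma$ also has $\lambda\polylog\lambda$ gates, then $n\le\lambda\polylog\lambda$. Security $2^{\Omega(\lambda)}$ then forces $U\ge2^{\Omega(\lambda)}\ge2^{n/\polylog n}$. \qed

\medskip
One may instead apply Lemma~\ref{lem:compiler} with $\Delta=3J+6l+1$ and $n=4l\Delta^2$. Then $n$ is still bounded by a power of $\lambda$ independent of $c$, so the superpolynomial and $2^{n^{\Omega(1)}}$ bounds hold in the regime of Theorem~\ref{thm:easy}.

\begin{remark}\label{rem:ids}
In the general model of \citet{lw}, each vertex has one bit and its own tree, which may read any state. There the three checks are unnecessary. Use one vertex for each node of $C$. An input vertex keeps its state, a key vertex has a single leaf labeled by its key bit, and a gate computes the NOR of its predecessors. After $R+1$ rounds the output is $C(z,x)$, where $x$ is the restriction of $\Init$ to the inputs. The root-prefix paths do not depend on $z$. A source satisfying their alignment hypothesis with $\tau=1$ can therefore be built from the table alone, and the argument above gives the same three time bounds.
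\end{remark}

\section{Proofs of Theorem~\ref{thm:easy} and Corollary~\ref{cor:queries}}\label{app:easy}

\subsection{Notations and definitions}

Sums of bits are taken modulo $2$.
\begin{itemize}
\item \textbf{Queries.} By relabeling and adding isolated vertices, one evaluation of $\nu$ gives the final state of any chosen vertex in any graph with at most $n$ vertices and degrees at most $\Delta$.
\item \textbf{The table.} For $0\le a\le d\le\Delta$, let $\mu_{d,a}(c)$ be the next state of a vertex of degree $d$ and state $c$ that has $a$ neighbors in state $1-c$. These maps determine $g$. Each is either a constant or a bijection of $\{0,1\}$. Put $u_d=\mu_{d,0}$, and call $(d,a)$ a \emph{row} when $a\ge1$.
\item \textbf{Pairing two rows.} Given rows $(d,a)$ and $(d',a')$, take $2\Delta$ disjoint copies of $K_{a',a}$. Let $X$ and $Y$ collect the sides of sizes $a'$ and $a$, respectively. Add a $(d-a)$-regular graph on $X$ and a $(d'-a')$-regular graph on $Y$. These exist because both sets have even size at least $2\Delta$. The result has at most $4\Delta^2$ vertices. If all of $X$ is in state $x$ and all of $Y$ in state $y$, one round acts by
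\[
\Psi(x,y)=\begin{cases}(u_d(x),u_{d'}(y))&x=y,\\(\mu_{d,a}(x),\mu_{d',a'}(y))&x\ne y.\end{cases}
\]
Eight queries determine $\Psi^l$. If $u_d=u_{d'}$, then classes that agree continue to agree.
\item \textbf{Guesses.} To guess a value is to branch over its possibilities. Each branch contributes at most one rule to the list. We analyze a branch whose guesses are correct.
\end{itemize}

\subsection{Proof of Theorem~\ref{thm:easy}}

Isolated vertices affect no others. We query $u_0^l$ and use it in place of $u_0$. This is harmless because $(u^l)^l=u^l$ for every map $u$ on $\{0,1\}$. From now on, degrees are positive.

\paragraph{Step 1: constants and bijections} Pair each row with itself. Equal starting states reveal $u_d^l$. Unequal starting states end unequal exactly when $\mu_{d,a}$ is a bijection. We thus learn which maps are bijections. We also learn $u_d$ whenever $l$ is odd or $u_d$ is constant.

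If $l$ is odd, put $P=Q=\emptyset$. If $l$ is even, the remaining degrees have $u_d(c)=c+\alpha_d$ with $\alpha_d$ unknown. Put such a degree in $P$ if one of its rows has a constant map, and in $Q$ otherwise.

\paragraph{Step 2: the maps $u_d$ for $d\in P$} Pair constant rows of $d,d'\in P$. If $\alpha_d=\alpha_{d'}$, then $\Psi^l(0,0)\ne\Psi^l(1,1)$. Otherwise both of these configurations lead to disagreement in one round, and the constant maps send them to the same configuration in the next. Since $l\ge2$, the test decides whether $\alpha_d=\alpha_{d'}$. Comparing every degree with a fixed one and guessing one bit determines $\alpha$ on $P$.

\paragraph{Step 3: all rows of degrees outside $Q$} Group these rows by the now known map $u_d$ and by whether $\mu_{d,a}$ is a bijection. There are at most eight groups. Pair two rows of one group and start from $(0,1)$.

If both maps are bijections, the classes disagree forever when the maps are equal, and agree from time $1$ otherwise. If both maps are constants, the classes disagree forever when the maps differ, and agree from time $1$ otherwise. In either case the test decides equality. One guessed bit per group determines all its rows.

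\paragraph{Step 4: degrees in $Q$} If $Q$ is empty we are done. Otherwise $l$ is even, and for $d\in Q$ we write $\mu_{d,a}(c)=c+\alpha_d+\beta_{d,a}$. When two such rows are paired, the difference $\xi=x+y$ evolves by
\[
\xi\mapsto(1+\beta_{d,a}+\beta_{d',a'})\,\xi+\alpha_d+\alpha_{d'} .
\]
The final difference depends on the initial one exactly when $\beta_{d,a}=\beta_{d',a'}$. One guessed bit therefore determines every $\beta$. It remains to find $\alpha$ on $Q$.

\emph{Both values of $\beta$ occur.} Pairing rows with different values of $\beta$ ends in $\xi=\alpha_d+\alpha_{d'}$. Fix a reference row for each value and pair these two. Then pair one row of each degree with the reference of the opposite value. One more guessed bit determines every $\alpha_d$.

\emph{Every $\beta$ equals $1$.} Guess $\alpha_d$ for $d=\max Q$. If there is another $d'\in Q$, then $d\ge2$. Take $2\Delta$ copies of $K_{d',d-1}$, with sides collected in $X$ and $Y$ as before. Match $X$ to a new set $X'$ carrying a $(d-1)$-regular graph. Then $X\cup X'$ has degree $d$ and $Y$ has degree $d'$. There are at most $6\Delta^2\le n$ vertices.

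Start $X$ and $Y$ at $0$ and $X'$ at $1$. In each round, both $X$ and $X'$ have a disagreeing neighbor. So both add $\alpha_d+1$, and they continue to disagree. The class $Y$ takes the previous state of $X$ plus $\alpha_{d'}$. Its final state is $(l-1)(\alpha_d+1)+\alpha_{d'}=\alpha_d+\alpha_{d'}+1$, which reveals $\alpha_{d'}$.

\emph{Every $\beta$ equals $0$.} This case is the next step.

\paragraph{Step 5: degrees that ignore their neighbors} A vertex of degree $d\in Q$ now ignores its neighbors. It is \emph{steady} if $\alpha_d=0$ and \emph{blinking} if $\alpha_d=1$. Guess either that all of $Q$ is blinking, which completes the rule, or a steady degree $d_0\in Q$. There are at most $\Delta+1$ choices.

We may attach a vertex of any degree in $Q$ anywhere, filling up its degree with pendant vertices whose states do not matter. So $d_0$ supplies neighbors that hold any constant we choose. To find $\alpha_d$, we use a \emph{test vertex} of degree $d$.

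Let $\gamma_{e,j}(c)$ be the next state of a vertex of degree $e$ and state $c$ with $j$ neighbors in state $1$. Call $e$ \emph{responsive} if $\gamma_{e,j}$ depends on $j$. Responsive degrees lie outside $Q$, so their tables are known. Exactly one of the following cases applies.

\begin{enumerate}[label=(\alph*)]
\item \emph{Some responsive $e$ has a constant map $\gamma_{e,j}$.} Then two consecutive indices carry distinct maps $\gamma,\gamma'$ with $\gamma$ constant. Give a vertex $v$ one test neighbor and $e-1$ steady neighbors, set so that the state of the test vertex selects between $\gamma$ and $\gamma'$. Start the test vertex in the state that selects $\gamma'$.

If the test vertex blinks, the last round applies $\gamma$, because $l$ is even. The map from the initial to the final state of $v$ is then $\gamma$. If it is steady, that map is $(\gamma')^l$, which is the identity or the other constant. Two queries decide.

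\item \emph{Case (a) fails and some responsive $e$ is at least $2$.} Then $\gamma_{e,j}(c)=c+\psi(j)$, and $\psi$ is nonconstant on some three consecutive indices. With $e-2$ suitable steady neighbors, a vertex of degree $e$ adds to its state a nonconstant symmetric function of the states $y,z$ of its other two neighbors. This function is $\kappa+y+z$ or $\kappa+[y=z=b]$ for some bits $\kappa,b$.

In the first case, form a path $v_0,\dots,v_l$. Here $v_0$ is a test vertex, $v_l$ is steady, and the interior vertices are of the kind just described. Compare the runs in which $v_0$ is steady and blinking, from the same initial states. By induction on $i\le l-1$, they first differ at $v_i$ at time $i+1$. So the final state of $v_{l-1}$ differs. Simulating both runs and making one query decides.

In the second case, join two such vertices, and give each its own test neighbor in initial state $1-b$. Start the two vertices in different states. The sum of their states is preserved by a round in which the test vertices show $1-b$. It becomes $0$ after a round in which they show $b$. Since $l\ge2$, the two vertices end in different states exactly when $d$ is steady.

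\item \emph{Cases (a) and (b) fail.} Then no degree other than $1$ is responsive. If degree $1$ is responsive, then $\gamma_{1,j}(c)=c+\kappa+j$ for some $\kappa$. Over $l$ rounds, a vertex of degree $1$ attached to a test vertex changes by $\alpha_d\cdot l/2$, whatever the initial states. If $l/2$ is odd, this reveals $\alpha_d$.

If $l/2$ is even, or no degree is responsive, we set $\alpha=0$ on $Q$. This gives an equivalent rule. Indeed, for every choice of $\alpha$, the vertices with degrees in $Q$ and their responsive neighbors return to their initial states. Those neighbors have degree $1$, so no other vertex is affected by $\alpha$.
\end{enumerate}
Each graph in this step has at most $l(1+\Delta^2)\le n$ vertices.

\paragraph{Complexity and selection} Steps 1--4 guess a constant number of bits and make $O(\Delta^2)$ queries per branch. Step 5 splits each branch into at most $\Delta+1$ branches, with $O(\Delta)$ queries each. In total there are $O(\Delta^2)$ queries and a list $\mathcal L$ of $O(\Delta)$ rules, one of which is equivalent to $g$.

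Draw $\lceil\epsilon^{-1}\ln(|\mathcal L|/\delta)\rceil$ samples, label them with $\nu$, and return any consistent rule in $\mathcal L$. A rule of error greater than $\epsilon$ is consistent with probability at most $\delta/|\mathcal L|$. A union bound completes the proof. \qed

\subsection{Proof of Corollary~\ref{cor:queries}}

For one bit, the upper bound is Theorem~\ref{thm:easy}. By Step 1, equivalent rules have bijections in the same rows. The $\Delta(\Delta+1)/2$ rows can be chosen independently, so there are at least $2^{\Delta(\Delta+1)/2}$ pairwise inequivalent rules. An algorithm with $q$ queries and lists of length $L$ covers at most $2^qL$ of them. Hence $q=\Omega(\Delta^2)$.

For two bits, apply Lemma~\ref{lem:compiler} to $C(z,x)=[x=z]$ on $k$ bits. Here $J=O(k)$, $R=O(\log k)$ and $l=O(k\log k)$, so we may take $k=\Omega(\Delta/\log\Delta)$. By \eqref{eq:output}, each query either has an answer independent of $z$ or tests whether $z$ equals one string determined by the query. By part (b) of the lemma, different keys give inequivalent rules.

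Fix the algorithm's random choices, and follow the run in which every equality test fails. The algorithm can succeed on $z$ only if $z$ is one of the at most $q$ strings tested in this run, or one of the at most $L$ keys covered by its final list. For uniform $z$, it therefore succeeds with probability at most $(q+L)/2^k$. Thus $q\ge2^{k-1}-L=2^{\Omega(\Delta/\log\Delta)}$. \qed

\end{document}
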